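\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cs}{c_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Staggered Restart of the Optimized Gradient Method\\
and the Asymptotically Optimal Parallel Rate\\
under Quadratic Growth at a Unique Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarting an accelerated gradient method gives the linear rate
$\exp(-c\sqrt{q}\,N)$ for smooth convex functions with quadratic growth,
where $q$ is the ratio of the growth and smoothness constants.
Fixed restart of the optimized gradient method (OGM) guarantees $c\approx0.52$.
This paper determines the best possible constant, in the limit $q\to0$,
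for large-dimensional problems with a unique minimizer and for deterministic
methods that may evaluate several gradients in parallel in each of $N$ iterations.
The constant is $\cs=1/\max_r r\Theta(r)\approx0.8544$, where $\Theta$ is the
Lane--Emden function of index three up to its first zero.
Every $c<\cs$ is attained by a number of OGM-type runs, independent of $q$ and $N$,
that are restarted at staggered times and share one auxiliary sequence.
No finite number of parallel evaluations attains any $c>\cs$.
We also prove that parallel evaluation is necessary.
With one gradient per iteration, a partial restart attains $c=0.829$,
but all deterministic methods stay bounded away from $\cs$.
\end{abstract}

\section{Introduction}

Accelerated first-order methods, such as Nesterov's fast gradient method
(FGM)~\cite{nes83}, are standard tools for large convex problems.
For two function classes their best possible behavior is known exactly.
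For smooth convex functions, the optimized gradient method (OGM) of Kim and
Fessler~\cite{kf16}, which grew out of~\cite{dt14}, meets the lower bound of
Drori~\cite{drori17}.
For smooth strongly convex functions with inverse condition number $q$,
the optimal linear rate is $(1-\sqrt q)^{2N}$ \cite{tmm,item,dt22}.

Many cost functions are strongly convex only near the minimizer, or not at all,
and the usual remedy is restart~\cite{oc15,kf18}.
The analysis of fixed restart needs only that the function grows quadratically
away from its minimizer~\cite{nng19}.
Under this condition, many methods have a rate $\exp(-c\sqrt q\,N)$,
including some that do not know $q$ \cite{fq19,akl21,jtz26}.
In~\cite[Sec.~4.1]{kf18}, Kim and Fessler observed that restarting OGM in place of
FGM improves the guaranteed constant from $c=1/e$ to $c=\sqrt2/e$.
This raises two questions. How large can $c$ be? Does the best method use restart?
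The best lower complexity bound that we know in the literature is inherited from
the strongly convex case, and it gives only $c\le2$.

This paper answers both questions in the ill-conditioned limit $q\to0$,
for functions with a unique minimizer and deterministic methods that may evaluate
several gradients per iteration.
The optimal constant is $\cs\approx0.8544$, defined by a classical
differential equation.
It is approached by overlapping runs of an OGM-type iteration that are restarted
at staggered times.

For methods with one gradient per iteration, we show that the best constant is at
least $0.829$ and is strictly smaller than $\cs$. We do not determine its exact value.
Thus parallel evaluation improves the exponent under quadratic growth,
however large the dimension is.
The two classical classes have no such gap, because the hard functions
of~\cite{drori17,dt22} reveal one new coordinate per iteration regardless of the
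number of queries.

Sec.~\ref{sec:prob} describes the problem, reviews known rates and states the results.
Sec.~\ref{sec:var} solves a scalar variational problem that governs both the upper
and the lower bounds.
Sec.~\ref{sec:restart} proposes and analyzes the restarting schemes.
Secs.~\ref{sec:par} and~\ref{sec:seq} prove the lower bounds for parallel and
sequential methods, and Sec.~\ref{sec:conc} lists what remains open.

\section{Problem and Methods}\label{sec:prob}

\subsection{Smooth Convex Problem with Quadratic Growth}

We minimize a convex function $f:\R^d\to\R$ under two conditions:
\begin{itemize}
\item $\nabla f$ is Lipschitz continuous with a known constant $L$;
\item $f$ has a minimizer $x_*$ such that, for some $0<\mu<L$,
\begin{equation}\label{eq:qg}
f(x)-f(x_*)\ge\frac\mu2\|x-x_*\|^2,\qquad\forall x\in\R^d .
\end{equation}
\end{itemize}
We set $q:=\mu/L$, scale $f$ so that $L=1$, and denote the class by $\Q_q(\R^d)$.
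In the proofs we take $f(x_*)=0$.
The cost gap lies between $\frac q2\|x-x_*\|^2$ and $\frac12\|x-x_*\|^2$,
so it has the same linear rate as the squared distance.

A convex function has a $1$-Lipschitz gradient exactly when it is the Moreau envelope
\begin{equation}\label{eq:moreau}
f(x)=\min_y\Big\{h(y)+\tfrac12\|x-y\|^2\Big\}
\end{equation}
of a proper closed convex function $h$ \cite[Ch.~18]{bc17}.
The minimum is attained at $y=x-\nabla f(x)$, which is the only point with
$x-y\in\partial h(y)$.
The functions $f$ and $h$ have the same minimizers and minimum value.
Moreover, \eqref{eq:qg} is equivalent to
\begin{equation}\label{eq:qgh}
h(y)\ge\frac m2\|y-x_*\|^2\quad\forall y,\qquad m:=\frac q{1-q}.
\end{equation}
Indeed, taking envelopes in \eqref{eq:qgh} gives \eqref{eq:qg}.
For the converse, use $h(y)\ge f(x)-\frac12\|x-y\|^2$ at $x=x_*+(1+m)(y-x_*)$.

A \emph{method of width $p$} is given $x_0$ and performs $N$ iterations.
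In each iteration it selects at most $p$ points and receives $f$ and $\nabla f$ at
those points. It then returns a point $\hat x$.
All selected points, and $\hat x$, are arbitrary deterministic functions of the answers
from earlier iterations and of $q$ and $N$.
This is the standard parallel oracle model~\cite{nem94,dg20}, and $p=1$ gives the
ordinary first-order methods.

\subsection{Review of Known Rates}

Table~\ref{tab:rates} lists constants $c$ in the rate $\exp(-c\sqrt q\,N)$.
The first two rows come from optimizing a fixed restart interval.
The third is the heavy-ball rate of Aujol, Dossal and Rondepierre~\cite{adr23},
who also assume a unique minimizer.
Renegar and Grimmer~\cite{rg22} run restarted copies of a method in parallel in order
to adapt to unknown growth. Here parallel runs improve the rate even when $q$ is known.

\begin{table}[htbp]
\centering
\caption{The constant $c$ in the rate $\exp(-c\sqrt q\,N)$ on $\Q_q$, as $q\to0$.}
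\label{tab:rates}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Method & Width & Guaranteed $c$\\ \hline
FGM with fixed restart \cite{nng19} & $1$ & $1/e\approx0.368$\\
OGM with fixed restart \cite{kf18} & $1$ & $\sqrt2/e\approx0.520$\\
Heavy-ball scheme \cite{adr23} & $1$ & $2-\sqrt2\approx0.586$\\
Partial restart (Sec.~\ref{sec:partial}) & $1$ & $0.829$\\
Staggered restart (Sec.~\ref{sec:stag}) & $p(c)$ & any $c<\cs\approx0.8544$\\
\hline\hline
Lower complexity bound & Width & Limit on $c$\\ \hline
Strongly convex subclass \cite{dt22} & $1$ & $2$\\
Sec.~\ref{sec:par} & any & $\cs$\\
Sec.~\ref{sec:seq} & $1$ & $c_1<\cs$\\ \hline
\end{tabular}
\end{table}

\subsection{Main Results}

The Lane--Emden function of index three solves
\[
\Theta''+\frac2r\Theta'+\Theta^3=0,\qquad\Theta(0)=1,\quad\Theta'(0)=0 .
\]
It is smooth, has a first zero $r_0$, and satisfies $\Theta'<0$ on $(0,r_0]$
\cite[Ch.~IV]{chandra}.
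The function $\chi(r):=r\Theta(r)$ satisfies $\chi''=-\chi^3/r^2$.
It is therefore strictly concave on $[0,r_0]$, where it has a unique maximizer $r_*$.
We define
\[
\cs:=1/\chi(r_*).
\]
Numerically, $r_*\approx2.162$, $\chi(r_*)\approx1.1704$ and $\cs\approx0.8544$.

\begin{theorem}[Parallel methods]\label{thm:par}\leavevmode
\begin{enumerate}
\item[(a)] For every $0<c<\cs$ there are $p$, $C$ and $q_0>0$, depending only on $c$,
with the following property. For each $q\le q_0$, a method of width $p$ with
predetermined coefficients satisfies
\[
\|\hat x-x_*\|^2\le\frac Cq\,e^{-c\sqrt q\,N}\|x_0-x_*\|^2
\]
for all $N\ge1$, all $d$, all $x_0$ and all $f\in\Q_q(\R^d)$.
The coefficients depend on $q$ but not on $N$.
\item[(b)] For every $c>\cs$ there is $q_0>0$ with the following property.
For $q\le q_0$, any $p$ and $N$, and all $d\ge d_0(c,q,p,N)$, every deterministic
method of width $p$ has some $f\in\Q_q(\R^d)$ with
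\[
\|\hat x-x_*\|^2\ge\frac14\,e^{-c\sqrt q\,N}\|x_0-x_*\|^2>0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sequential methods]\label{thm:seq}\leavevmode
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{thm:par}(a) holds with $p=1$ and $c=0.829$.
\item[(b)] There is $c_1<\cs$ such that the conclusion of Theorem~\ref{thm:par}(b)
holds with $p=1$ and $c=c_1$.
\end{enumerate}
\end{theorem}

Quadratic growth is often stated with the distance to a set of minimizers.
Both lower bounds apply to that larger class.
Both upper bounds extend to affine sets of minimizers, since $f$ is constant along the
directions of such a set. We do not claim them for general sets of minimizers.

\section{Analysis of a Scalar Variational Problem}\label{sec:var}

For a function $\psi:\R\to[0,1]$, called a \emph{profile}, consider
\[
J_c(\psi):=\int_\R e^{-ct}\Big(\psi'(t)^2-\tfrac12\psi(t)^4\Big)\,dt .
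\]
In Sec.~\ref{sec:restart}, $\psi^2$ will be the weight that a run gives to its function
value. The first term is the cost of increasing that weight, and the second is the gain
from quadratic growth.
A suitable profile with $J_c<0$ will give a method with constant $c$,
and nonnegativity of $J_c$ will give a hard function.

Define $\varphi(t):=\cs\,\chi(r_*e^{\cs t})$ for $t\le0$ and $\varphi(t):=1$ for $t\ge0$.
On $(-\infty,0]$ this function increases from $0$ to $1$ and satisfies
\[
\varphi''-\cs\varphi'+\varphi^3=0,\qquad\varphi'(0)=0 .
\]
Define $v:[0,1]\to[0,\infty)$ by $v(0)=0$ and $v(\varphi(t))=\varphi'(t)$.
It is continuous, with $v(1)=0$.
It is smooth on $[0,1)$, because $\chi'>0$ on $[0,r_*)$.
Since $\varphi'/\varphi=\cs(1+r\Theta'/\Theta)$ at $r=r_*e^{\cs t}$,
\begin{equation}\label{eq:v}
v(s)<\cs s\quad(0<s\le1),\qquad\lim_{s\to0}v(s)/s=\cs .
\end{equation}
Finally, let $Y(s):=v(s)^2+s^4/2$.
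The differential equation gives $(Y\circ\varphi)'=2\cs\varphi'^2$, so $Y'=2\cs v$.

\begin{lemma}\label{lem:id}
Let $\psi:[t_1,T]\to[0,1]$ and $D:[t_1,T]\to(0,\infty)$ be Lipschitz,
and put $\delta:=-D'/D$. Then, with $v=v(\psi(t))$ in the last integral,
\begin{multline}\label{eq:id}
\int_{t_1}^T\delta D\big(\psi'^2-\tfrac12\psi^4\big)
-\tfrac12D(T)\psi(T)^4+D(t_1)Y(\psi(t_1))\\
=D(T)v(\psi(T))^2+\int_{t_1}^TD\Big[\cs(\psi'-v)^2+(\delta-\cs)(\psi'^2+v^2)\Big].
\end{multline}
\end{lemma}

\begin{proof}
We have $(D\,Y(\psi))'=D(2\cs v\psi'-\delta v^2-\delta\psi^4/2)$.
Subtract this from $\delta D(\psi'^2-\psi^4/2)$ and integrate.
\end{proof}

\begin{lemma}\label{lem:J}\leavevmode
\begin{enumerate}
\item[(i)] $J_{\cs}(\psi)\ge0$ for every Lipschitz profile that vanishes on
$(-\infty,0]$ and is eventually constant.
\item[(ii)] For $0<c<\cs$ there are $T>0$ and a smooth nondecreasing
$\rho:\R\to[0,1]$ with $J_c(\rho^2)<0$, such that $\rho$ is zero on $(-\infty,0]$,
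positive on $(0,\infty)$ and constant on $[T,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D=e^{-\cs t}$ and $t_1=0$ in \eqref{eq:id}, with $\psi$ constant after $T$.
The left side is $\cs J_{\cs}(\psi)$, which proves (i).
Taking instead $\psi=\varphi$, $T=0$ and $t_1\to-\infty$ gives $J_{\cs}(\varphi)=0$.

For (ii), put $\rho_\infty(t):=\varphi(ct/\cs)^{1/2}$. Then
\[
J_c(\rho_\infty^2)=\frac{\cs}{c}\int_\R e^{-\cs t}
\Big(\frac{c^2}{\cs^2}\varphi'^2-\frac12\varphi^4\Big)<0 .
\]
Choose smooth functions $0\le\zeta_k\le1$ that are positive exactly on $(-k,0)$ and
tend to $1$ pointwise on $(-\infty,0)$.
Let $\rho_k(t):=\int_{-\infty}^t\zeta_k\rho_\infty'$.
Since $0\le\rho_k\le\rho_\infty$ and $0\le\rho_k'\le\rho_\infty'$,
dominated convergence gives $J_c(\rho_k^2)<0$ for large $k$.
A translation does not change the sign of $J_c$.
\end{proof}

\section{Restarting Schemes}\label{sec:restart}

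\subsection{An OGM-type Step}

For $0\le a\le b$ with $b>0$, define $(y^+,z^+)=\textsc{Step}(a,b;y,z)$ by
\begin{equation}\label{eq:step}
\begin{aligned}
x&=z+\frac{a(1+b)}{b}(y-z),\qquad y^+=x-\nabla f(x),\\
z^+&=z-\frac{b(2+b)}{b-a+b^2}\big(\nabla f(x)-a(y-z)\big).
\end{aligned}
\end{equation}
The point $y$ is not used when $a=0$.
If $a=\epsilon(t^2-t)$, $b=\epsilon t^2$ and $\epsilon\to0$, the step becomes
$x=(1-1/t)y+z/t$ and $z^+=z-2t\nabla f(x)$, which is OGM~\cite{kf16}.
The pull of $z$ toward $y$ resembles that in the method of Taylor and Drori~\cite{item}.

We measure a run by
\[
P(a,y):=a\,h(y)-\frac{a^2}2\|y-x_*\|^2,\qquad P(0,y):=0 .
\]
By \eqref{eq:qgh}, $P(a,y)\ge0$ for $0\le a\le m$.
The quantity $h(y^+)=f(x)-\frac12\|\nabla f(x)\|^2$ is the one used in the Lyapunov
analysis of OGM in~\cite{ppr23}.
Adding a multiple of $\|y-x_*\|^2$ that is controlled by quadratic growth
follows~\cite{adr23}. Let
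\[
U(a,b):=\frac{(b-a-ab)^2}{2b(2+b)},\qquad S(a,b):=\frac{(b-a+b^2)^2}{2b(2+b)},
\qquad\text{so that}\quad S-U=\frac{b^2-a^2}2 .
\]

\begin{lemma}\label{lem:step}
The step \eqref{eq:step} satisfies
\[
P(b,y^+)+S(a,b)\|z^+-x_*\|^2\le P(a,y)+U(a,b)\|z-x_*\|^2 .
\]
\end{lemma}

\begin{proof}
Take $x_*=0$, and put $g:=\nabla f(x)\in\partial h(y^+)$ and $w:=by^+-ay$.
Adding the subgradient inequalities toward $y$ and $x_*$, with weights $a$ and $b-a$,
gives $b\,h(y^+)-a\,h(y)\le\ip gw$.
The definition of $x$ gives $b(g-ay)=(b-a-ab)z-w$. Hence
\begin{align*}
P(b,y^+)-P(a,y)&\le\ip{g-ay}{w}-\tfrac12\|w\|^2
=\frac{b-a-ab}{b}\ip zw-\frac{2+b}{2b}\|w\|^2\\
&=U(a,b)\|z\|^2-\frac{2+b}{2b}\Big\|w-\frac{b-a-ab}{2+b}z\Big\|^2 .
\end{align*}
Since $w=(b-a)z-b(g-a(y-z))$, the vector in the last norm equals
$\frac{b-a+b^2}{2+b}z^+$.
\end{proof}

\subsection{Staggered Restart}\label{sec:stag}

Fix $0<c<\cs$, and take $T$ and $\psi:=\rho^2$ from Lemma~\ref{lem:J}(ii).
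For an integer $p$ chosen below, set
\begin{equation}\label{eq:coef}
\tau:=\sqrt m,\qquad n:=\lceil T/(p\tau)\rceil,\qquad a_j:=m\,\psi(j\tau)^2 .
\end{equation}
Write $U_j:=U(a_{j-1},a_j)$ and $S_j:=S(a_{j-1},a_j)$ for $1\le j\le pn$,
and $U_j:=S_j:=0$ otherwise.

Alg.~\ref{alg:stag} starts a new run every $n$ iterations and discards each run after
$pn$ steps. Thus $p$ runs are active at any time.
Each has its own point $y^{(i)}$, and all share the sequence $z_k$.

\begin{algorithm}[htbp]
\caption{OGM-type method with staggered restart}\label{alg:stag}
\begin{algorithmic}[1]
\State \textbf{Input:} $f\in\Q_q(\R^d)$, $z_0=x_0$, and the coefficients \eqref{eq:coef}.
\For{$k=1,\dots,N$}
\For{each $i\in\mathbb Z$ with age $j:=k-in\in\{1,\dots,pn\}$, in parallel,}
\State $a=0$ if $k=1$, and $a=a_{j-1}$ otherwise
\State $(y^{(i)},z^{(i)})\leftarrow\textsc{Step}(a,a_j;y^{(i)},z_{k-1})$,
\quad $w_i=e^{-c\tau j}S_j$
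\EndFor
\State $z_k=\sum_iw_iz^{(i)}\big/\sum_iw_i$ \Comment{Sums over the active runs}
\EndFor
\State \textbf{Output:} $\hat x=z_N$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:par}(a)]
\emph{Expansion of the coefficients.}
Put $\psi_j:=\psi(j\tau)$, $\rho_j:=\rho(j\tau)$ and $d_j:=(\psi_j-\psi_{j-1})/\tau$.
For $1\le j\le pn$,
\[
\frac{U_j}{\tau^4}
=\frac{\big(2d_j-\tau d_j^2/\psi_j-\tau\psi_j\psi_{j-1}^2\big)^2}{4+2\tau^2\psi_j^2},
\qquad
\frac{d_j^2}{\psi_j}=\Big(1+\frac{\rho_{j-1}}{\rho_j}\Big)^2
\Big(\frac{\rho_j-\rho_{j-1}}\tau\Big)^2 .
\]
As $\tau\to0$, the last expression is $4\rho'(j\tau)^2+o(1)$ uniformly in $j$.
Indeed, both are small near $t=0$, and $\rho_{j-1}/\rho_j\to1$ uniformly away from $t=0$.
Also $d_j=\psi'(j\tau)-\frac\tau2\psi''(j\tau)+O(\tau^2)$. Therefore
\begin{equation}\label{eq:U}
U_j/\tau^4=\big[\psi'^2-\tau\psi'(\psi''+4\rho'^2+\psi^3)\big](j\tau)+o(\tau).
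\end{equation}
This holds for all $j\in\mathbb Z$, because $\psi'$ vanishes outside $(0,T)$.
Using $S_j-U_j=\tau^4(\psi_j^4-\psi_{j-1}^4)/2$, we obtain, uniformly in $j$,
\begin{equation}\label{eq:US}
U_{j+1}-S_j=\tau^5\big(K'(j\tau)+o(1)\big),\qquad K:=\psi'^2-\tfrac12\psi^4 .
\end{equation}

\emph{Choice of $p$.}
The functions $e^{-ct}K'(t)$ and $e^{-ct}\psi'(t)^2$ are continuous with compact support.
The first has integral $cJ_c(\psi)<0$, and the second has positive integral.
Hence there are $\Delta_0,\eta>0$ such that on every lattice $t+\Delta\mathbb Z$ with
$0<\Delta\le\Delta_0$, the values of the first sum to at most $-2\eta$,
and those of the second sum to at least $2\eta$.
Fix $p>T/\Delta_0$, so that $n\tau\le\Delta_0$ for small $q$.

Give run $i$ the weight $\nu_i:=e^{c\tau in}$, and put
$\bar U_k:=\sum_i\nu_iU_{k-in}$ and $\bar S_k:=\sum_i\nu_iS_{k-in}$.
Each sum has at most $p$ nonzero terms, and $\nu_i=e^{c\tau k}e^{-c\tau(k-in)}$.
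By \eqref{eq:U} and \eqref{eq:US}, for all small $q$ and all $k$,
\begin{equation}\label{eq:bar}
\bar U_{k+1}\le\bar S_k,\qquad\bar S_k\ge\bar U_k\ge\eta\,m^2e^{c\tau k}.
\end{equation}

\emph{Convergence.}
Let $\bar P_k$ be the sum of $\nu_iP(a_j,y^{(i)})$ over all runs used in the first $k$
iterations, each taken at its latest age $j$.
It is nonnegative because $a_j\le m$.
Lemma~\ref{lem:step} and the convexity of the squared norm give, for $k\ge2$,
\[
\bar P_k+\bar S_k\|z_k-x_*\|^2
\le\bar P_{k-1}+\bar U_k\|z_{k-1}-x_*\|^2
\le\bar P_{k-1}+\bar S_{k-1}\|z_{k-1}-x_*\|^2 .
\]
For $k=1$ the active runs have $\nu_i\le1$, $S(0,a_j)\ge S_j$ and $U(0,a_j)\le m/4$.
So the left side at $k=1$ is at most $\frac{pm}4\|x_0-x_*\|^2$.
By \eqref{eq:bar} and $m\ge q$, the claim holds with $C=p/(4\eta)$.
\end{proof}

\subsection{Partial Restart with One Gradient per Iteration}\label{sec:partial}

A single run can be restarted partially, by keeping $y$ and $z$ and resetting $a$ to a
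smaller positive value.

\begin{proof}[Proof of Theorem~\ref{thm:seq}(a)]
Let $\alpha=1/10$, $\beta=11/20$ and $\kappa=11/140$. These numbers satisfy
\begin{equation}\label{eq:junction}
\frac{\beta(1-\beta)}{\alpha(1-\alpha)}
=\frac{\kappa+\beta^2/2}{\kappa+\alpha^2/2}=\frac{11}4 .
\end{equation}
For $0<\sigma<1$, let $\psi$ solve $\psi'=\sigma\sqrt{\kappa+\psi^4/2}$ with
$\psi(0)=\sqrt\alpha$. It reaches $\sqrt\beta$ at time $T/\sigma$,
where quadrature gives
\[
T=\int_{\sqrt\alpha}^{\sqrt\beta}\frac{ds}{\sqrt{\kappa+s^4/2}}\approx1.2189<1.22 .
\]
Since $\log(11/4)/1.22>0.829$, we can fix $\sigma<1$ and $\Lambda<11/4$ with
$\sigma\log\Lambda\ge0.829\,T$.

Let $\tau=\sqrt m$, $n=\lfloor T/(\sigma\tau)\rfloor$ and $a_j=m\psi(j\tau)^2$ for
$0\le j\le n$, and define $U_j,S_j$ from these $a_j$.
Starting from $z=x_0$, the method applies
$(y,z)\leftarrow\textsc{Step}(a_{j-1},a_j;y,z)$ for $j=1,\dots,n$ and repeats this cycle.
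The very first step uses $a=0$. The output is the current $z$.

The expansions \eqref{eq:U} and \eqref{eq:US} hold within a cycle, and
$K'=-2(1-\sigma^2)\psi^3\psi'$ is negative and bounded away from zero.
Together with \eqref{eq:junction}, this gives, for small $q$,
\[
U_{j+1}\le S_j\ \ (1\le j<n),\qquad\Lambda U_1\le S_n,\qquad
\Lambda a_0(m-a_0)\le a_n(m-a_n),
\]
and $S_j\ge\eta m^2$ for some $\eta>0$ independent of $q$.
The third inequality implies $a_n\ge\Lambda a_0$, so \eqref{eq:qgh} gives
\[
P(a_n,y)-\Lambda P(a_0,y)
\ge\tfrac12\big[a_n(m-a_n)-\Lambda a_0(m-a_0)\big]\|y-x_*\|^2\ge0 .
\]
Consider $\Lambda^i\big(P(a_j,y)+S_j\|z-x_*\|^2\big)$ after step $j$ of cycle
$i=0,1,\dots$. By Lemma~\ref{lem:step} and the inequalities above, it never increases,
and it starts at no more than $\frac m4\|x_0-x_*\|^2$.
At iteration $N$ we have $i\ge N/n-1$, and $(\log\Lambda)/n\ge0.829\sqrt q$.
\end{proof}

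\subsection{Unknown Growth Constant}

If $N\ge2$ is given, the grid search of~\cite{ra20} removes the need to know $q$,
at the price of width $O(\log N)$.
Choose $c<c'<\cs$, put $\gamma=(c/c')^2$, and take $q_0$ from
Theorem~\ref{thm:par}(a) for $c'$.
Run Alg.~\ref{alg:stag} in parallel for all guesses $q_0\gamma^j\ge\gamma N^{-2}$,
$j\ge0$. In one more iteration, select the point of least cost among the outputs and $x_0$.
If $N^{-2}\le q\le q_0$, one guess $q'$ lies in $[\gamma q,q]$, and
$\Q_q\subset\Q_{q'}$. Hence
\[
f(\hat x)-f(x_*)\le\frac{C'}q\,e^{-c\sqrt q\,N}\|x_0-x_*\|^2 ,
\]
where $C'$ does not depend on $q$ or $N$.
If $q<N^{-2}$, the point $x_0$ already satisfies such a bound.

\section{Lower Bound for Parallel Methods}\label{sec:par}

This section builds a function that reveals its coordinates almost one at a time,
wherever it is queried. It is a zero-chain in the sense of~\cite{cdhs20},
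apart from one extra coordinate per block.
Inside a block we use a maximum with decreasing weights, in the spirit
of~\cite{drori17}. The blocks are linked by a discrete form of $\int e^{-\cs t}\psi'^2$.

\subsection{The Hard Function}

For $a,s\ge0$, let
\[
H(a,s):=(\sqrt s-\sqrt a)_+^2
=\sup_{0\le\lambda<1}\Big\{\lambda s-\frac{\lambda a}{1-\lambda}\Big\}.
\]
This function is convex, nonincreasing in $a$ and nondecreasing in $s$. Define
\[
t_1:=2,\qquad t_{j+1}:=t_j\Big(1+\frac1{2(t_j-1)}\Big)^2 .
\]
Then $t_{j+1}-t_j\ge1$ and $t_{j+1}-t_j\to1$, so $t_n/n\to1$.

Fix $\Delta>0$ and integers $n\ge2$ and $B\ge1$.
Index the coordinates of $\R^{nB}$ by pairs $(b,j)$ with $1\le b\le B$ and $1\le j\le n$,
in lexicographic order. Let $\xi_b:=e^{-\cs b\Delta/2}$.
For $y\in\R^{nB}$ write $s_{b,j}:=1-y_{b,j}/\xi_b$, and set $s_{0,n}:=0$. Define
\[
h(y):=\sum_{b=1}^B\xi_b^2\max_{1\le j\le n}\frac{H(s_{b-1,n},s_{b,j})}{t_j}
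\qquad\text{if all }s_{b,j}\in[0,1],
\]
and $h(y):=+\infty$ otherwise.
This function is closed and convex, and it vanishes at the point $y_*$ with coordinates
$\xi_b$. Let $f_0$ be its envelope \eqref{eq:moreau}.

\begin{lemma}\label{lem:growth}
For all $y$,
$\displaystyle h(y)\ge\frac{\Delta^2e^{-2\cs\Delta}}{2nt_n}\|y-y_*\|^2$.
\end{lemma}

\begin{proof}
Assume $h(y)<\infty$. Let $\psi_0:=0$, and let $\psi_b$ be the largest value of
$\sqrt{s_{b',j}}$ over $b'\le b$ and all $j$.
If $\psi_b>\psi_{b-1}$, this value is attained in block $b$.
Since $\sqrt{s_{b-1,n}}\le\psi_{b-1}$,
\[
h(y)\ge\frac1{t_n}\sum_b\xi_b^2(\psi_b-\psi_{b-1})^2,\qquad
\|y-y_*\|^2\le n\sum_b\xi_b^2\psi_b^4 .
\]
Let $\psi$ interpolate the values $\psi(b\Delta)=\psi_b$ linearly, and extend it by
constants. It is nondecreasing, so Lemma~\ref{lem:J}(i) gives
\[
\frac{e^{\cs\Delta}}\Delta\sum_b\xi_b^2(\psi_b-\psi_{b-1})^2
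\ge\int e^{-\cs t}\psi'^2\ge\frac12\int e^{-\cs t}\psi^4
\ge\frac{\Delta e^{-\cs\Delta}}2\sum_b\xi_b^2\psi_b^4 .\qedhere
\]
\end{proof}

We say that a vector has \emph{depth at most $r$} if its coordinates after position $r$
are zero.

\begin{lemma}\label{lem:chain}
If $x$ has depth at most $r$, then $\nabla f_0(x)$ has depth at most $r+1$ when $n$ does
not divide $r+1$, and at most $r+2$ otherwise.
\end{lemma}

\begin{proof}
Write $\sigma_{b,j}:=1-x_{b,j}/\xi_b$.
The point $y=x-\nabla f_0(x)$ corresponds to the minimizer $s\in[0,1]^{nB}$ of
\[
\sum_b\xi_b^2\Big[\max_j\frac{H(s_{b-1,n},s_{b,j})}{t_j}
+\frac12\sum_j(s_{b,j}-\sigma_{b,j})^2\Big].
\]

First, suppose that $j<n$ and $\sigma_{b,l}=1$ for all $l\ge j$.
We show that $s_{b,l}=1$ for all $l>j$.
Put $a=s_{b-1,n}$ and $u=s_{b,j}$. We claim that
\begin{equation}\label{eq:mask}
H(a,u)/t_j\ge H(a,1)/t_{j+1}.
\end{equation}
This is clear if $u=1$.
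If $u<1$, optimality under a small increase of $u$ gives
$1-u\le\partial_u^+H(a,u)/t_j$, where $\partial_u^+$ is the right derivative.
That derivative is at most $1$, so $u\ge1-1/t_j>0$.
It is positive, so $V:=\sqrt u-\sqrt a>0$ and the derivative equals $V/\sqrt u$. Hence
\[
1-\sqrt u\le\frac{V}{t_j\sqrt u\,(1+\sqrt u)}\le\frac V{2t_ju}\le\frac V{2(t_j-1)} .
\]
Thus $1-\sqrt a\le V\sqrt{t_{j+1}/t_j}$, which is \eqref{eq:mask}.
Now replace $s_{b,l}$ by $1$ for all $l>j$.
By \eqref{eq:mask}, the maximum in block $b$ does not increase.
Neither does the maximum in block $b+1$, since $H$ is nonincreasing in its first argument.
The quadratic term strictly decreases unless these coordinates were already $1$.

Second, suppose that $s_{b-1,n}=1$ and $\sigma_{b,l}=1$ for all $l$.
The maximum in block $b$ is then zero for every choice of that block,
and the same replacement shows that $s_{b,l}=1$ for all $l$.

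Let $(b,j)$ be position $r+1$.
If $j<n$, apply the first statement at $(b,j)$.
If $j=n$ and $b<B$, apply it at $(b+1,1)$.
Then apply the second statement to each later block in turn.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:par}(b)}

Given $c>\cs$, fix $\Delta>0$ with $\cs e^{\cs\Delta}<c$ and $e^{\cs\Delta}\le2$.
Let $n$ be the largest integer with $nt_n\le\Delta^2e^{-2\cs\Delta}/m$.
By Lemma~\ref{lem:growth}, $f_0\in\Q_q(\R^{nB})$.
As $q\to0$ we have $n\sqrt q\to\Delta e^{-\cs\Delta}$.
So for small $q$ we have $n\ge2$ and $\cs\Delta/(n-1)\le c\sqrt q$.
Put $b_N:=\lceil N/(n-1)\rceil$, and choose $B$ with $e^{-\cs\Delta(B-b_N)}\le1/2$.

We use the standard resisting rotation (see \cite{cdhs20,dt22}).
Assume $x_0=0$ and $d\ge nB+pN+1$.
For a $d\times nB$ matrix $W$ with orthonormal columns, the function
\[
f(x):=f_0(W^\top x)+\tfrac12\|x-WW^\top x\|^2
\]
belongs to $\Q_q(\R^d)$, with $x_*=Wy_*$.
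We fix the columns in order, each orthogonal to all points queried before it is fixed.
Suppose that $r$ columns are fixed when the queries $x$ of an iteration are made.
Then each $W^\top x$ has depth at most $r$.
By Lemma~\ref{lem:chain}, the answers are determined once we fix one more column,
or two if $n$ divides $r+1$.
Hence $N$ iterations fix at most $Nn/(n-1)\le nb_N$ columns.
We choose the remaining columns orthogonal to $\hat x$ as well. Then
\[
\frac{\|\hat x-x_*\|^2}{\|x_0-x_*\|^2}
\ge\frac{\sum_{b>b_N}\xi_b^2}{\sum_{b\ge1}\xi_b^2}
\ge\frac12e^{-\cs\Delta b_N}\ge\frac14e^{-c\sqrt q\,N}.
\]
This proves Theorem~\ref{thm:par}(b).\qed

\section{Lower Bound for Sequential Methods}\label{sec:seq}

The function of Sec.~\ref{sec:par} releases information about $x_*$ at the constant rate
$\cs$, which protects it against all translates of $\varphi$ at once.
A sequential method can follow only one translate at a time.
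An adversary can therefore use a slightly lower rate, and raise it briefly when the method
appears to follow $\varphi$.
We first design this rule in continuous time and then turn it into an oracle.

\subsection{An Adaptive Release Rate}

\begin{lemma}\label{lem:rule}
There are $\epsilon>0$ and a rule that assigns to each measurable
$\vartheta:[0,\infty)\to[0,\infty]$ a function $\delta:[0,\infty)\to[\cs/2,6\cs/5]$
with the following properties. Here $D(t):=\exp(-\int_0^t\delta)$.
\begin{enumerate}
\item[(i)] On each cell $[i,i+1)$, $i=0,1,\dots$, the function $\delta$ is constant and
depends only on the restriction of $\vartheta$ to $[0,i)$.
\item[(ii)] $D(t)\ge e^{-(\cs-\epsilon/2)t}$ for all $t\ge0$.
\item[(iii)] If $0\le t_1\le T$ and $\psi:[t_1,T]\to(0,1]$ is Lipschitz, with $\psi(T)=1$
and $\psi'/\psi\in\{0,\vartheta\}$ almost everywhere, then
\[
G:=\int_{t_1}^T\delta D\big(\psi'^2-\tfrac12\psi^4\big)-\tfrac12D(T)
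+D(t_1)\big(Y(\psi(t_1))+\psi(t_1)^2\big)\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A preliminary estimate.}
By \eqref{eq:v}, we can fix $s_0\in(0,1)$ with $v(s)\ge0.9\cs s$ on $[0,s_0]$.
Consider any $\delta$ with values in $[\cs/2,6\cs/5]$ and any $\psi$ as in (iii).
Let $t_0$ be the first time at which $\psi\ge s_0$, and put
\[
E:=D(t_1)\psi(t_1)^2+\cs\int_{t_1}^TD(\psi'-v)^2,\qquad
I:=\int_{t_1}^TD(\psi'^2+v^2).
\]
By \eqref{eq:v}, $I\le2E/\cs+3\cs^2\int_{t_1}^TD\psi^2$.
The part of the last integral after $t_0$ is at most $2D(t_0)/\cs$. Before $t_0$,
\[
(D\psi^2)'=D\big(2\psi v-\delta\psi^2+2\psi(\psi'-v)\big)
\ge D\Big(0.3\cs\psi^2-\frac{(\psi'-v)^2}{0.3\cs}\Big).
\]
Integrating this over $[t_1,t_0]$ bounds the other part. Hence
\begin{equation}\label{eq:I}
I\le C_1\big(E+D(t_0)\big)
\end{equation}
with an absolute constant $C_1$.

\emph{The rule.}
Let $\bar\varphi$ be the translate of $\varphi$ with $\bar\varphi(0)=s_0$,
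and let $\omega:=\bar\varphi'/\bar\varphi$.
On $(-\infty,0]$ we have $0.9\cs\le\omega<\cs$, and $\omega(t)\to\cs$ as $t\to-\infty$.
Choose constants in the following order:
\begin{itemize}
\item $\eta:=\frac12\min_{[-3,0]}(\cs-\omega)>0$;
\item $u_0\ge3$ such that $\cs-\omega\le\eta/2$ on $(-\infty,-u_0]$;
\item $v_0:=0.45\cs\bar\varphi(-u_0)$ and $M:=2C_1/v_0^2$;
\item an integer $\ell\ge2M$, and last a sufficiently small $\epsilon>0$.
\end{itemize}
Call a cell \emph{calm} if the integral of $\min\{|\vartheta-\cs|,\cs\}$ over it is at
most $\eta$.
Call a cell \emph{boosted} if the preceding cell is not calm and the $\ell$ cells before
that one exist and are calm.
Set $\delta=\cs-\epsilon+M\epsilon$ on boosted cells and $\delta=\cs-\epsilon$ elsewhere.

Property (i) is clear, and $\delta$ has the stated range for small $\epsilon$.
The first boosted cell starts no earlier than $\ell+1$, and the starts of two boosted cells
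differ by at least $\ell+1$.
So boosted cells cover at most $t/(\ell+1)$ of $[0,t]$, which gives (ii).

\emph{Proof of (iii).}
Since $v(1)=0$, Lemma~\ref{lem:id} gives
\[
G=E-\epsilon I+M\epsilon\int_{[t_1,T]\cap\,\text{boosted}}D(\psi'^2+v^2).
\]
Suppose that $G<0$. Then $E<\epsilon I$.
If $\epsilon C_1\le1/2$, \eqref{eq:I} gives $I\le2C_1D(t_0)$, and so
\begin{equation}\label{eq:small}
E\le2C_1\epsilon D(t_0),\qquad
\int_{[t_1,T]\cap\,\text{boosted}}Dv^2<v_0^2D(t_0).
\end{equation}
Since $D\ge D(t_0)$ before $t_0$, both $\psi(t_1)$ and
$\|\psi'-v(\psi)\|_{L^2(t_1,t_0)}$ are $O(\sqrt\epsilon)$.
Here and below, the implied constants depend only on the constants chosen before $\epsilon$.
In particular $t_1<t_0$ and $\psi(t_0)=s_0$.

Let $\mathcal W:=[t_0-u_0-\ell-1,\,t_0]$.
The function $v$ is Lipschitz on $[0,s_0]$.
Gronwall's inequality, applied backward from $t_0$, therefore gives
$\psi(t)=\bar\varphi(t-t_0)+O(\sqrt\epsilon)$ on $\mathcal W\cap[t_1,t_0]$.
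The function $\bar\varphi(t-t_0)$ has a positive lower bound on $\mathcal W$,
while $\psi(t_1)=O(\sqrt\epsilon)$. So $t_1$ lies to the left of $\mathcal W$.
It follows that
\[
\int_{\mathcal W}\big|\psi'/\psi-\omega(t-t_0)\big|\,dt=O(\sqrt\epsilon).
\]
Almost everywhere on $\mathcal W$, with $\omega=\omega(t-t_0)$,
\[
\big|\min\{|\vartheta-\cs|,\cs\}-(\cs-\omega)\big|\le|\psi'/\psi-\omega| .
\]
If $\psi'/\psi=\vartheta$, this is a Lipschitz bound.
If $\psi'=0$, it follows from $\cs/2\le\omega\le\cs$.
Thus, for small $\epsilon$, the integral that defines calmness is within $\eta/2$ of the
integral of $\cs-\omega$ on every cell contained in $\mathcal W$.

Consequently, all cells in $\mathcal W$ to the left of $t_0-u_0$ are calm,
and there are at least $\ell$ of them.
Also, $[t_0-3,t_0-1]$ contains a cell, and that cell is not calm.
The first cell in $\mathcal W$ that is not calm is therefore followed by a boosted cell
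contained in $[t_0-u_0,t_0]$.
On that cell $D\ge D(t_0)$ and $\psi\ge\bar\varphi(-u_0)/2$, so $v\ge v_0$.
This contradicts \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}(b)}

Assume $x_0=0$ and $d\ge2N+2$.
Let $\tau=1/n$, where $n$ is the largest integer for which $\tau^2(1-\tau^{1/4})^4\ge m$.
Then $\tau/\sqrt q\to1$ as $q\to0$.
We construct the answers first and the function afterwards,
by convex interpolation as in~\cite{thg17}.

\paragraph{The answers.}
Iteration $k$ produces a number $\theta_k\in[0,1]$, and we set
\[
\vartheta(t):=-\frac{\log(1-\theta_k)}{2\tau}\qquad\text{for }(k-1)\tau\le t<k\tau .
\]
Let $D$ be given by Lemma~\ref{lem:rule}, and put $D_k:=D(k\tau)$ and
$\xi_k:=\sqrt{D_{k-1}-D_k}$.
Since $1/\tau$ is an integer, property (i) shows that $\xi_k$ is determined before
$\theta_k$.

When the $k$th query $x_k$ arrives, choose a unit vector $e_k$ orthogonal to
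$e_1,\dots,e_{k-1}$ and $x_1,\dots,x_k$. Put $z_k:=\sum_{j\le k}\xi_je_j$, with $z_0=0$.
Let $(\lambda_1,\dots,\lambda_{k-1},\theta_k)$ minimize
\begin{equation}\label{eq:aux}
\sum_{i<k}\lambda_ih_i+\frac{\theta^2\xi_k^2}4
+\frac12\Big\|x_k-\sum_{i<k}\lambda_iy_i-\theta z_{k-1}\Big\|^2
\end{equation}
over the unit simplex. In particular $\theta_1=1$. Define
\begin{equation}\label{eq:ans}
y_k:=\sum_{i<k}\lambda_iy_i+\theta_kz_{k-1}+\frac{\theta_k\xi_k}2e_k,\qquad
h_k:=\sum_{i<k}\lambda_ih_i+\frac{\theta_k^2\xi_k^2}4 .
\end{equation}
The oracle returns the gradient $g_k:=x_k-y_k$ and the value $h_k+\frac12\|g_k\|^2$.

At the end, choose a unit vector $e_{N+1}$ orthogonal to the earlier $e_j$,
all queries and $\hat x$. Set $x_*:=z_N+\sqrt{D_N}\,e_{N+1}$. Then
\begin{equation}\label{eq:final}
\|x_0-x_*\|=1,\qquad\|\hat x-x_*\|^2\ge D_N\ge e^{-(\cs-\epsilon/2)\tau N}.
\end{equation}

\paragraph{Consistency with a convex function.}
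Let $L_k(y):=h_k+\ip{g_k}{y-y_k}$.
At the minimizer of \eqref{eq:aux}, the partial derivative in $\lambda_i$ is
$h_i-\ip{g_k}{y_i}$, and the partial derivative in $\theta$ is $-\ip{g_k}{z_k}$.
Their average with the weights $(\lambda,\theta_k)$ is $h_k-\ip{g_k}{y_k}$.
On a simplex, optimality means that each partial derivative is at least this average. Thus
\[
L_k(y_i)\le h_i\quad(i\le k),\qquad L_k(z_k)\le0 .
\]
For $j>k$ the vector $e_j$ is orthogonal to $g_k$.
Hence $L_k(z_j)\le0$ and $L_k(x_*)\le0$.
Induction on $j$ in \eqref{eq:ans} then gives $L_k(y_j)\le h_j$ for $j>k$ too.

Let $h$ be the largest convex function with $h(x_*)\le0$ and $h(y_k)\le h_k$ for all $k$.
It is polyhedral and satisfies $h\ge L_k$, so $h(y_k)=h_k$ and $g_k\in\partial h(y_k)$.
Its envelope $f$ therefore reproduces all the answers.

\paragraph{Quadratic growth.}
To obtain \eqref{eq:qgh}, it suffices to show that each $(y_k,h_k)$ lies in the convex set
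\[
\mathcal C:=\{(y,r):r\ge\tfrac m2\|y-x_*\|^2\}.
\]
Consider the affine maps
\[
F_k(y,r):=\Big((1-\theta_k)y+\theta_kz_{k-1}+\frac{\theta_k\xi_k}2e_k,\
(1-\theta_k)r+\frac{\theta_k^2\xi_k^2}4\Big).
\]
For $k\ge2$, the pair $(y_k,h_k)$ is the image under $F_k$ of a convex combination of
earlier pairs.
By induction, it is a convex combination of pairs obtained from the constant map $F_1$ by
applying a subsequence of $F_2,\dots,F_k$ in order.

Fix such a subsequence. Let $\tilde\theta_j=\theta_j$ if $F_j$ is used and
$\tilde\theta_j=0$ otherwise, so that $\tilde\theta_1=1$.
Put $A_j:=\prod_{j<i\le k}(1-\tilde\theta_i)$.
The resulting pair $(y,r)$ has $r=\sum_{j\le k}A_j\tilde\theta_j^2\xi_j^2/4$.
For $j\le k$, the coordinate of $x_*-y$ along $e_j$ is $A_j(1-\tilde\theta_j/2)\xi_j$,
and the rest of $x_*-y$ has squared norm $D_k$. So it is enough to prove
\begin{equation}\label{eq:goal}
\sum_{j\le k}\xi_j^2\Big(\frac{A_j\tilde\theta_j^2}4-\frac{mA_j^2}2\Big)\ge\frac m2D_k .
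\end{equation}

We use induction on $k$, for all subsequences at once.
Let $l\le k$ be the last index with $\tilde\theta_l>\tau^{1/4}$.
The terms with $j<l$ have a nonnegative sum. This follows from the induction hypothesis for
$l-1$, because $A_{l-1}^2\le A_{l-1}$.

On $[l\tau,k\tau]$, let $\psi$ be the function with $\psi(j\tau)^2=A_j$ whose logarithm is
linear on each step. Then $\psi(k\tau)=1$ and $\psi'/\psi\in\{0,\vartheta\}$.
Put $\bar m:=\tau^2(1-\tau^{1/4})^2$, so that $\bar m(1-\tau^{1/4})^2\ge m$.
On step $j>l$ we have
\[
\bar m\psi'^2\le\frac{A_j\tilde\theta_j^2}4,\qquad
\bar m\psi^4\ge mA_j^2,\qquad\int_{(j-1)\tau}^{j\tau}\delta D=\xi_j^2 .
\]
The first bound uses $-\log(1-\theta)\le\theta/(1-\theta)$.
Hence the terms with $j>l$ sum to at least
$\bar m\int_{l\tau}^{k\tau}\delta D(\psi'^2-\frac12\psi^4)$.

Finally, $\xi_l^2\ge\cs\tau D_l/2$.
For small $\tau$, the term with $j=l$ is therefore at least
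\[
\frac{\cs\tau}2D_lA_l\Big(\frac{\sqrt\tau}4-\frac{\tau^2}2\Big)
\ge\bar m\,(\cs^2+2)D_lA_l
\ge\bar m\,D_l\big(Y(\psi(l\tau))+\psi(l\tau)^2\big).
\]
By Lemma~\ref{lem:rule}(iii), the left side of \eqref{eq:goal} is at least
$\bar mD_k/2\ge mD_k/2$.

Thus $f\in\Q_q(\R^d)$. Since $\tau/\sqrt q\to1$, \eqref{eq:final} proves
Theorem~\ref{thm:seq}(b) with $c_1=\cs-\epsilon/4$.\qed

\section{Conclusions}\label{sec:conc}

For large-dimensional smooth convex problems with quadratic growth at a unique minimizer,
the optimal linear rate of deterministic parallel first-order methods has the constant
$\cs\approx0.8544$ in the limit $q\to0$.
Staggered restarts of an OGM-type step approach this constant with a width that does not
grow with the condition number.
With one gradient per iteration, a partial restart comes within about three percent of
$\cs$, and no deterministic method reaches it.

The exact sequential constant remains open, and our proof gives no useful numerical value
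for $\cs-c_1$.
Other open cases are a fixed value of $q$, randomized methods, general sets of minimizers,
and nonsmooth composite problems.

\end{document}
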